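# A short convergence proof for Scholtes' relaxation of optimal control problems with terminal complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider tracking-type optimal control of a controllable linear differential equation with terminal complementarity constraints. Benita and Mehlitz proved that Karush–Kuhn–Tucker points of Scholtes' relaxation with weakly convergent controls converge in norm, along a subsequence, to a Clarke-stationary point if MPCC-MFCQ holds at the limit. We give a short, elementary proof based on two observations. First, the states, controls, and adjoint states all lie in one finite-dimensional affine space. Second, the multipliers satisfy a closed condition which does not contain the relaxation parameter and which reduces to the Clarke sign conditions at feasible points. The proof also shows that the norm convergence requires neither a constraint qualification nor a further subsequence, and that a weaker constraint qualification suffices for stationarity.

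**Keywords** Clarke-stationarity · Complementarity constraints · Optimal control · Relaxation

**Mathematics Subject Classification** 49K15 · 49M20 · 90C33

## 1 Introduction

Let $I:=(0,T)$ with $T>0$, let $\mathcal L:=\{1,\dots,l\}$ and $\mathcal K:=\{1,\dots,k\}$, and abbreviate $x_T:=x(T)$. This note concerns the problem

$$\begin{aligned} J(x,u)&\to\min_{x,u}\\ x&=\mathrm S(u)\\ g_i(x_T)&\le 0 && i\in\mathcal L\\ 0\le G_j(x_T)\perp H_j(x_T)&\ge 0 && j\in\mathcal K. \end{aligned}\tag{OCTCC}$$

The state $\mathrm S(u)\in H^1(I)^n$ generated by a control $u\in L^2(I)^m$ is the solution of $\dot x=\mathbf Ax+\mathbf Bu$, $x(0)=0$, and the cost is

$$J(x,u):=f(x_T)+\tfrac12\|x-\mathbf x_{\mathrm d}\|_{L^2(I)^n}^2+\tfrac\sigma2\|u-\mathbf u_{\mathrm d}\|_{L^2(I)^m}^2 .$$

Throughout, we work under the hypotheses of Benita and Mehlitz [4].

**Assumption 1.1** All of $f,g_i,G_j,H_j\colon\mathbb R^n\to\mathbb R$ are of class $C^1$, and $\inf f>-\infty$. We have $\sigma>0$, $\mathbf x_{\mathrm d}\in H^1(I)^n$, and $\mathbf u_{\mathrm d}\in L^2(I)^m$, and the feasible set of (OCTCC) is nonempty. The pair $(\mathbf A,\mathbf B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ is controllable, that is,

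$$\operatorname{rank}\begin{bmatrix}\mathbf B&\mathbf{AB}&\dots&\mathbf A^{n-1}\mathbf B\end{bmatrix}=n .$$

Scholtes [12] proposed to solve mathematical programs with complementarity constraints (MPCCs) by weakening $G_jH_j=0$ to $G_jH_j\le\theta$ and letting $\theta\downarrow0$. In finite dimensions, he showed that limits of Karush–Kuhn–Tucker (KKT) points are Clarke-stationary (C-stationary) under a linear independence condition. Hoheisel, Kanzow, and Schwartz [7, Theorem 3.1] replaced this condition by one of Mangasarian–Fromovitz type, MPCC-MFCQ. Later work addresses inexact KKT points [8], weaker constraint qualifications via sequential optimality conditions [1,11], and stability [9]. Optimality conditions for (OCTCC) were derived in [3]. The main theorem of [4], Theorem 3.2 there, carries the result of [7] over to (OCTCC) and adds norm convergence of the states, controls, and adjoint states.

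The only earlier proof of that theorem known to us is the original one. Following [7], it tracks active index sets, defines multipliers by cases, and establishes their boundedness and their signs by separate arguments by contradiction. The function spaces are handled through compact embeddings and representations of adjoint operators. We prove the full theorem without these steps, and without using any result of [3,4] or any convergence theorem for MPCCs. The key is that the relations

$$\mu_jG_j=\nu_jH_j,\qquad \mu_j\nu_j\ge0$$

hold *exactly* for the coefficients $\mu_j,\nu_j$ of $-\nabla G_j,-\nabla H_j$ in every relaxed KKT system. At a feasible point of (OCTCC), the same relations are the conditions of C-stationarity.

Several ingredients are borrowed. It is standard to regard these coefficients as approximate MPCC multipliers, see e.g. [8,10], and to normalize multipliers before taking limits, see [4,7]. Guo, Lin, and Ye [6] write C-stationarity without index sets, in essence as $\mu_jG_j=\nu_jH_j=0$, $\mu_j\nu_j\ge0$. Relaxed KKT points generally violate that system, and our modification is to delete "$=0$". Parametrizing extremals by the initial adjoint state is the classical shooting idea, and our use of the rank condition is the textbook observability argument, see [2]. We claim no priority for the individual identities. The contribution is the proof obtained by combining them.

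Section 2 contains the only function space argument needed for the main theorem. Section 3 first reproves the result of [4] on global minimizers and then proves the main theorem, Theorem 3.2. Two examples in Sect. 4 clarify the role of the constraint qualification, and Sect. 5 concludes.

## 2 Preliminaries

We denote the Euclidean norm by $|\cdot|$ and take the following standard facts for granted. Linear initial value problems are uniquely solvable, $\mathrm S$ is linear and continuous, and $x\mapsto x_T$ is continuous on $H^1(I)^n$. A finite-dimensional subspace of a normed space is weakly closed, weak and norm convergence agree on it, and linear maps defined on it are continuous.

Every stationarity system below contains the linear equations

$$\dot x=\mathbf Ax+\mathbf Bu,\quad x(0)=0,\qquad \dot p=-\mathbf A^\top p-x+\mathbf x_{\mathrm d},\qquad u=\mathbf u_{\mathrm d}-\tfrac1\sigma\mathbf B^\top p \tag{1}$$

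for $(x,u,p)\in W:=H^1(I)^n\times L^2(I)^m\times H^1(I)^n$. Equalities of functions are understood almost everywhere on $I$.

**Lemma 2.1** *Let $w^r=(x^r,u^r,p^r)\in W$ solve (1) for each $r\in\mathbb N$, and let $\{u^r\}$ converge weakly in $L^2(I)^m$. Then $\{w^r\}$ converges in the norm of $W$ to a solution of (1).*

***Proof*** The solution set of (1) is $w^1+V$, where $V$ is the space of solutions for $\mathbf x_{\mathrm d}=0$ and $\mathbf u_{\mathrm d}=0$. For an element of $V$, eliminating $u$ leaves a homogeneous linear differential equation for $(x,p)$ with $x(0)=0$. The element is thus determined by $p(0)$, and so $\dim V\le n$.

The linear map $\pi\colon V\to L^2(I)^m$, $(x,u,p)\mapsto u$, is injective. Indeed, $u=0$ gives $x=0$, hence $p(t)=e^{-t\mathbf A^\top}p(0)$, and it also gives $\mathbf B^\top p\equiv0$. Differentiating the last identity $s$ times at $t=0$ yields $p(0)^\top\mathbf A^s\mathbf B=0$ for $s=0,\dots,n-1$. Thus $p(0)=0$ by the rank condition.

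The sequence $\pi(w^r-w^1)=u^r-u^1$ is weakly convergent and lies in the finite-dimensional space $\pi(V)$, so it converges there in norm. Applying the continuous map $\pi^{-1}\colon\pi(V)\to V$ shows that $\{w^r-w^1\}$ converges in $V$. □

## 3 Scholtes' relaxation technique

Fix numbers $\theta^r>0$ with $\theta^r\to0$. The relaxed problems are

$$\begin{aligned} J(x,u)&\to\min_{x,u}\\ x&=\mathrm S(u)\\ g_i(x_T)&\le0 && i\in\mathcal L\\ G_j(x_T)\ge0,\quad H_j(x_T)\ge0,\quad G_j(x_T)H_j(x_T)&\le\theta^r && j\in\mathcal K. \end{aligned}\tag{OCTCC($\theta^r$)}$$

By continuity of the constraints, a norm limit of feasible points of these problems, as $r\to\infty$, is feasible for (OCTCC).

We first recover [4, Theorem 3.1] by a dimension argument. This result is not used in the proof of the main theorem.

**Theorem 3.1** *If $(\bar x^r,\bar u^r)$ is a global minimizer of* (OCTCC($\theta^r$)) *for each $r$, then a subsequence converges in $H^1(I)^n\times L^2(I)^m$ to a global minimizer of* (OCTCC).

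***Proof*** Let $N$ be the kernel of the linear map $L^2(I)^m\ni v\mapsto\mathrm S(v)_T\in\mathbb R^n$. Moving $\bar u^r$ in a direction $v\in N$ leaves the terminal state unchanged. Optimality therefore gives

$$\langle \mathrm S(\bar u^r)-\mathbf x_{\mathrm d},\mathrm S(v)\rangle_{L^2}+\sigma\langle\bar u^r-\mathbf u_{\mathrm d},v\rangle_{L^2}=0\qquad\text{for all }v\in N.$$

Hence every $\bar u^r-\bar u^1$ lies in the orthogonal complement of $N$ for the inner product $\langle\mathrm S(u),\mathrm S(v)\rangle_{L^2}+\sigma\langle u,v\rangle_{L^2}$. This complement meets $N$ only in $0$, so its dimension is at most $n$.

Every feasible point $(x,u)$ of (OCTCC) satisfies $J(\bar x^r,\bar u^r)\le J(x,u)$. Since such a point exists, $\inf f>-\infty$, and $\sigma>0$, the sequence $\{\bar u^r\}$ is bounded. By the Bolzano–Weierstrass theorem, a subsequence converges in norm to some $\bar u$. The pair $(\mathrm S(\bar u),\bar u)$ is feasible, and the inequality passes to the limit because $\mathrm S$ and $J$ are continuous. □

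We turn to stationary points. For $z\in\mathbb R^n$, define the matrix $M(z)$ by its action on $y=(\lambda,\mu,\nu)\in\mathbb R^l\times\mathbb R^k\times\mathbb R^k$:

$$M(z)y:=\sum_{i\in\mathcal L}\lambda_i\nabla g_i(z)-\sum_{j\in\mathcal K}\big[\mu_j\nabla G_j(z)+\nu_j\nabla H_j(z)\big].$$

It depends continuously on $z$. The transversality condition reads

$$p_T-\nabla f(x_T)=M(x_T)y. \tag{2}$$

In this notation, [4, Definitions 3.1 and 3.2] take the following form.

**Definition 3.1** A feasible pair $(x,u)$ of (OCTCC($\theta^r$)) is a *KKT point* if (1) and (2) hold for some $p\in H^1(I)^n$ and some $y=(\lambda,\mu,\nu)$ with

$$\mu_j=\alpha_j-\xi_jH_j(x_T),\qquad \nu_j=\beta_j-\xi_jG_j(x_T)\qquad(j\in\mathcal K), \tag{3}$$

where $\lambda\in\mathbb R^l$ and $\alpha,\beta,\xi\in\mathbb R^k$ are nonnegative and satisfy, for all $i\in\mathcal L$ and $j\in\mathcal K$,

$$\lambda_ig_i(x_T)=\alpha_jG_j(x_T)=\beta_jH_j(x_T)=\xi_j\big(G_j(x_T)H_j(x_T)-\theta^r\big)=0. \tag{4}$$

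**Definition 3.2** A feasible pair $(x,u)$ of (OCTCC) is *C-stationary*, with adjoint state $p\in H^1(I)^n$, if (1) and (2) hold for some $y=(\lambda,\mu,\nu)$ such that

$$\lambda_i\ge0,\quad\lambda_ig_i(x_T)=0\qquad\text{for all }i\in\mathcal L,\tag{5a}$$

$$\mu_j=0\qquad\text{if }G_j(x_T)>0=H_j(x_T),\tag{5b}$$

$$\nu_j=0\qquad\text{if }G_j(x_T)=0<H_j(x_T),\tag{5c}$$

$$\mu_j\nu_j\ge0\qquad\text{if }G_j(x_T)=0=H_j(x_T).\tag{5d}$$

The setting of the main theorem is that of [4, Assumption 3.1], where a bounded sequence of controls is replaced by a weakly convergent subsequence.

**Assumption 3.1** Each $(\bar x^r,\bar u^r)$, $r\in\mathbb N$, is a KKT point of (OCTCC($\theta^r$)), with $p^r$ and $y^r$ as in Definition 3.1. Moreover, $\bar u^r\rightharpoonup\bar u$ in $L^2(I)^m$, and we put $\bar x:=\mathrm S(\bar u)$.

For every $z\in\mathbb R^n$, feasible or not, define the cone

$$C(z):=\left\{(\lambda,\mu,\nu)\ \middle|\ \begin{aligned}&\lambda_i\ge0, &&\lambda_ig_i(z)=0 && (i\in\mathcal L)\\ &\mu_j\nu_j\ge0, &&\mu_jG_j(z)=\nu_jH_j(z) && (j\in\mathcal K)\end{aligned}\right\}.$$

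The defining relations are equations and non-strict inequalities between continuous functions of $(z,y)$. Hence the graph $\{(z,y)\mid y\in C(z)\}$ is closed.

**Lemma 3.1**

1. *In Definition 3.1, we have $y\in C(x_T)$.*
2. *If $(x,u)$ is feasible for* (OCTCC)*, then $y\in C(x_T)$ is equivalent to (5a)–(5d).*

***Proof*** The conditions on $\lambda$ are the same throughout. Fix $j\in\mathcal K$ and write $a:=G_j(x_T)$, $b:=H_j(x_T)$.

1. From (3) and $\alpha_ja=\beta_jb=0$, we obtain
$$\mu_ja=-\xi_jab=\nu_jb,\qquad \mu_j\nu_j=\alpha_j\beta_j+\xi_j^2ab\ge0 .$$
2. If $a>0=b$, the equation $\mu_ja=\nu_jb$ says $\mu_j=0$, and if $a=0<b$, it says $\nu_j=0$. Either way, $\mu_j\nu_j\ge0$ follows. If $a=b=0$, the equation is void and only $\mu_j\nu_j\ge0$ remains. □

The constraint qualification assumed in [4] is MPCC-MFCQ:

$$M(\bar x_T)y=0,\quad y\text{ satisfies (5a)–(5c) at }\bar x_T\quad\Longrightarrow\quad y=0. \tag{CQ}$$

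At a feasible point, it implies the following condition by part 2 of Lemma 3.1:

$$M(\bar x_T)y=0,\quad y\in C(\bar x_T)\quad\Longrightarrow\quad y=0. \tag{CQ$'$}$$

The next result therefore contains every assertion of [4, Theorem 3.2].

**Theorem 3.2** *Let Assumptions 1.1 and 3.1 hold.*

1. *The pair $(\bar x,\bar u)$ is feasible for* (OCTCC)*, and there is $p\in H^1(I)^n$ such that $(\bar x,\bar u,p)$ solves (1) and*
$$\bar x^r\to\bar x\ \text{ in }H^1(I)^n,\qquad\bar u^r\to\bar u\ \text{ in }L^2(I)^m,\qquad p^r\to p\ \text{ in }H^1(I)^n .$$
*When $\mathbf u_{\mathrm d}\in H^1(I)^m$, the controls $\bar u^r$ and $\bar u$ belong to $H^1(I)^m$, and $\bar u^r\to\bar u$ in that space.*
2. *If* (CQ′) *holds, and in particular if* (CQ) *holds, then $(\bar x,\bar u)$ is C-stationary with adjoint state $p$.*

***Proof*** Lemma 2.1 shows that $(\bar x^r,\bar u^r,p^r)$ converges in $W$ to a solution of (1). Its control is the weak limit $\bar u$, so this solution has the form $(\bar x,\bar u,p)$. As a norm limit of feasible points of the relaxed problems, $(\bar x,\bar u)$ is feasible. Moreover,

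$$\bar u^r-\mathbf u_{\mathrm d}=-\tfrac1\sigma\mathbf B^\top p^r\to-\tfrac1\sigma\mathbf B^\top p=\bar u-\mathbf u_{\mathrm d}\qquad\text{in }H^1(I)^m,$$

which completes part 1.

For part 2, set $\tau^r:=1/(1+|y^r|)$ and $\eta^r:=\tau^ry^r$. By (2) and part 1 of Lemma 3.1,

$$\tau^r\big(p^r_T-\nabla f(\bar x^r_T)\big)=M(\bar x^r_T)\eta^r,\qquad\eta^r\in C(\bar x^r_T),\qquad\tau^r+|\eta^r|=1 .$$

Let $(\tau,\eta)$ be an accumulation point of the bounded sequence $\{(\tau^r,\eta^r)\}$. Since $\bar x^r_T\to\bar x_T$, $p^r_T\to p_T$, and the graph of $C$ is closed,

$$\tau\big(p_T-\nabla f(\bar x_T)\big)=M(\bar x_T)\eta,\qquad\eta\in C(\bar x_T),\qquad\tau+|\eta|=1 .$$

Condition (CQ′) excludes $\tau=0$. Thus $\tau>0$, and $y:=\eta/\tau$ belongs to $C(\bar x_T)$ and satisfies (2) for $\bar x$ and $p$. By part 2 of Lemma 3.1, this is C-stationarity. □

***Remark 3.1*** The saving over [4] comes from keeping the coefficients (3) intact. There, the term $\xi_jH_j$ is removed from $\mu_j$ whenever $G_j(\bar x_T)>0$, and likewise for $\nu_j$, so that (5b) and (5c) already hold for large $r$. This leaves remainders in (2), and a further argument is needed to bound the corresponding $\xi_j$. In the proof above, $\xi$ disappears after Lemma 3.1 and is never estimated.

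***Remark 3.2*** Constraint qualifications of the type (CQ′) are known. Compare the basic Clarke constraint qualification of Wang, Themelis, Markovsky, and Patrinos [13, Definition 2.9], which is used there for a different homotopy method.

***Remark 3.3*** Replacing $p^r_T$ by $0$ and $\{\bar x^r_T\}$ by a convergent sequence of relaxed KKT points in $\mathbb R^n$ turns the proof of part 2 into a proof of the finite-dimensional result [7, Theorem 3.1]. Equality constraints merely add unrestricted components to $y$.

Furthermore, neither the sign of $\xi$ nor its slackness condition was used. Theorem 3.2 therefore remains true if the constraints $G_jH_j\le\theta^r$ are replaced by $G_jH_j=\theta^r$, the smoothing studied in [5], or by the single constraint $\sum_{j\in\mathcal K}G_jH_j\le\theta^r$. In the first case $\xi$ has no sign restriction, and in the second all $\xi_j$ coincide.

## 4 Examples

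In both examples, let $n=m=k=1$, $\mathcal L=\varnothing$, $T=\sigma=1$, $\mathbf A=0$, $\mathbf B=1$, $\mathbf x_{\mathrm d}=\mathbf u_{\mathrm d}=0$, and $f(z)=\frac12(z-1)^2$. Put $\gamma:=1+\coth1$ and $z^r:=\sqrt{\theta^r}$, and assume $\gamma z^r<1$ for all $r$. The functions

$$\bar x^r(t)=z^r\,\frac{\sinh t}{\sinh1},\qquad \bar u^r(t)=-p^r(t)=z^r\,\frac{\cosh t}{\sinh 1}$$

solve (1) and tend to zero in $W$. They satisfy $\bar x^r_T=z^r$ and

$$p^r_T-f'(z^r)=1-\gamma z^r=2\xi^rz^r,\qquad\text{where }\ \xi^r:=\frac{1-\gamma z^r}{2z^r}>0. \tag{6}$$

### 4.1 Example 1

Take $G_1(z)=H_1(z)=z$. By (6), the pairs $(\bar x^r,\bar u^r)$ are KKT points with multipliers $\alpha^r=\beta^r=0$ and $\xi^r$. Since $M(0)y=-\mu-\nu$, the vector $(\mu,\nu)=(1,-1)$ violates (CQ). However, $\mu+\nu=0$ and $\mu\nu\ge0$ force $\mu=\nu=0$, so (CQ′) holds.

Thus Theorem 3.2 applies although [4, Theorem 3.2] does not. Here $\xi^r\to\infty$, while $\mu^r=\nu^r=-\xi^rz^r\to-\frac12$.

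### 4.2 Example 2

Take $G_1(z)=z^2$ and $H_1(z)=1$. By (6), the same pairs are KKT points with the same $\alpha^r,\beta^r,\xi^r$. At the limit $(\bar x,\bar u)=(0,0)$, system (1) forces $p=0$. Since $M(0)=0$ and $f'(0)=-1$, condition (2) cannot hold, and the limit is not C-stationary. Hence the constraint qualification cannot be omitted from part 2 of Theorem 3.2.

## 5 Conclusions

Under Assumption 1.1, the convergence theorem for Scholtes' relaxation of (OCTCC) rests on two independent elementary facts. The linear part of the KKT system has a finite-dimensional solution set on which the control determines the state and the adjoint state, so weak convergence of the controls implies norm convergence of all three. The conditions of C-stationarity extend to a closed relation that the relaxed multipliers already satisfy, so under (CQ′) a single passage to the limit gives stationarity.

The first fact relies on linear, controllable dynamics, a quadratic running cost, and the absence of pointwise constraints. The second is purely algebraic and also applies to finite-dimensional MPCCs.
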